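# UNREADABLE BUT LEARNABLE: TIGHT SAMPLE LAWS IN NOISY LATENT PARITY CODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A factor that can be decoded by someone who knows the encoder may still be costly to learn from examples. We determine this cost for noisy latent parity codes with $m$ coordinates observed through a binary symmetric channel. If the latent vector is decodable with error $\delta$, the minimax number of samples needed to learn a latent parity is $\Theta\big(m^{3/2}/\sqrt{\log(1/\delta)}\big)$, for all $\delta$ between an exponentially small value and a small constant. The upper bound holds for every encoder, whatever its witness complexity, and identifies the code exactly from unlabeled data. With asymptotically fewer samples, some encoders keep the learner at chance even when labels are given. If only the target is promised to be recoverable, with a fixed small error, the cost rises to $\Theta(m^2)$. The main tool is a reverse data-processing inequality: side information that makes a noisy word decodable cannot be hidden by the noise beyond a square-root loss.

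## 1 INTRODUCTION

How many examples does it take to learn to read a factor that a representation is known to contain? Anonymous (2027) separate recoverability, accessibility and learnability, and settle when a target first becomes accessible in a noisy parity code. On learnability, they show that sub-threshold local probes never generalize, and that estimating one specified first witness of a random dense code takes $e^{\Omega(m)}$ samples. Both results concern particular procedures. They do not say what recoverability implies for the best learner.

We study a learner who sees noisy codewords of an unknown encoder with $m$ outputs, labeled by an unknown latent parity. The answer depends on which of three promises is made:

- **exponentially reliable latent recovery** costs $\Theta(m)$ samples;
- **latent recovery with a small constant error** costs $\Theta(m^{3/2})$ samples;
- **target recovery with a small constant error** costs $\Theta(m^2)$ samples.

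The exponent $3/2$ has a simple origin. A random encoder takes about $m^2$ bits to describe. It stays decodable until its dimension is within about $\sqrt m$ of capacity, and at that point one noisy sample says only about $\sqrt m$ bits about it. The difficulty is to prove that no decodable encoder, however structured, conceals itself better.

Our contributions are:

- We prove a reverse data-processing inequality for arbitrary decodable ensembles, and an exponential separation between the output laws of any two decodable linear codes.
- We determine the minimax sample complexity under latent recovery, up to constants, jointly in the length and the decoding error.
- For random dense mixing with dimension $g$ below capacity, we show that $\Theta(m^2/g)$ samples are necessary and sufficient.
- We construct encoders whose target is recoverable but cannot be learned from $o(m^2)$ samples.

**Related work.** Finding a code from noisy codewords is known as code reverse engineering (Valembois, 2001; Carrier & Tillich, 2019). The closest work is Cluzeau & Tillich (2008), who lower-bound the number of words needed and show that it is logarithmic for LDPC codes. Comparing the entropy of an ensemble with the information in one word is their approach, and our lower bounds extend it from identifying a code to predicting one label. Singh et al. (2026) give identification guarantees for a known code family using the subspace metric of Kötter & Kschischang (2008). For learning over all decodable codes, we know of no earlier upper bound better than the $O(m^2)$ obtained by counting hypotheses.

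Several ingredients are borrowed. The $\sqrt m$ backoff from capacity is classical (see Polyanskiy et al., 2010), and our use of the chain rule over samples follows Yang & Barron (1999). Perturbing noise in an adapted way to prove anticoncentration of a log-density is an idea of Eldan & Lee (2018), in Gaussian space. The downward closure of coset leaders is standard (Helleseth et al., 2005).

## 2 RECOVERABILITY PROMISES AND SAMPLE COMPLEXITY

We write the model additively. The latent state $Z$ is uniform on $\mathbb F_2^k$, and

$$X=AZ,\qquad Y=X+E,\qquad T=\chi_q(Z):=(-1)^{q\cdot Z}.$$

Here $A\in\mathbb F_2^{m\times k}$ and $q\ne0$. The noise $E$ is independent of $Z$ and has independent Bernoulli$(\rho)$ coordinates, where $0<\rho<1/2$ is fixed and known. Let $P$ be the law of $E$, let $H_2$ be the binary entropy in bits, and put

$$\mu=1-2\rho,\qquad \beta=\log\frac{1-\rho}{\rho},\qquad \mathrm{Cap}=1-H_2(\rho).$$

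Logarithms are natural unless marked. Positive constants $c,K$ may change from line to line. All constants depend only on $\rho$ unless stated otherwise. We identify binary vectors with their supports.

**Definition 1 (Two promises).** The family $\mathrm{Lat}(m,\delta)$ consists of the pairs $(A,q)$, with $m$ rows and any $k$, for which $Z$ can be decoded from $Y$ with error at most $\delta$. The larger family $\mathrm{Tar}(m,\delta)$ consists of those for which $T$ can be decoded from $Y$ with error at most $\delta$.

**Definition 2 (Sample complexity).** A learner receives $n$ independent copies of $(Y,T)$ and outputs a classifier $f:\mathbb F_2^m\to\{\pm1\}$. It may be randomized and is computationally unbounded. For a family $\mathcal F$, let $n(\mathcal F)$ be the least $n$ for which some learner has expected test accuracy at least $3/4$ on every pair in $\mathcal F$.

**Proposition 1 (Counting bound).** *For $\delta\le1/5$, $n(\mathrm{Tar}(m,\delta))\le Km^2$.*

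*Proof.* The pair $(X,q\cdot Z)$ is uniform on a subspace of $\mathbb F_2^{m+1}$, and there are at most $2^{(m+1)^2}$ subspaces. Fix a Bayes classifier for each and minimize empirical error. By Hoeffding's inequality, $Km^2$ samples give expected excess error at most $1/20$. □

## 3 WHAT NOISE CANNOT HIDE ABOUT A DECODABLE CODE

Call a linear code $C\subseteq\mathbb F_2^m$ *$L$-reliable* if a uniform codeword $X$ can be decoded from $X+E$ with error at most $e^{-L}$. Write $P_C$ for the law of $X+E$. For $1\le t\le m$, put $h(t)=t\log(em/t)$.

### 3.1 ENSEMBLES OF CODES

The first result needs no linearity. In our application, $\Psi$ is the unknown code.

**Theorem 1 (Reverse data processing).** *There are constants $c_1,K_1,L_0$ with the following property. Let $(\Psi,X)$ be finitely valued and independent of $E$, with $X\in\mathbb F_2^m$, and let $Y=X+E$. Suppose $X$ can be decoded from $(\Psi,Y)$ with error at most $e^{-L}$, where $L\ge L_0$. For every integer $t$ with $K_1L\le t\le m$,*

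$$\mathrm I(\Psi;Y)\le c_1\sqrt{tL}\quad\Longrightarrow\quad \mathbb P\left(\log\frac{p(X\mid\Psi)}{p(X)}\le2h(t)\right)\ge\frac25 .$$

Thus, if the clean word usually says more than $2h(t)$ nats about $\Psi$, the noisy word says at least $c_1\sqrt{tL}$. Decodability is essential. In the ensemble of Section 6, a clean word says $\Theta(m)$ nats about the code and a noisy word says $O(1)$.

### 3.2 PAIRS OF CODES

Define the subspace distance and the affinity by

$$d(C,C')=\dim(C+C')-\dim(C\cap C'),\qquad \mathrm{Aff}(C,C')=\sum_y\sqrt{P_C(y)P_{C'}(y)}.$$

We enlarge $L_0$ as needed below.

**Theorem 2 (Separation of reliable codes).** *If $C$ and $C'$ are $L$-reliable and $L\ge L_0$, then*

$$\mathrm{Aff}(C,C')\le\exp\big(-c\min\{d(C,C'),L\}\big).$$

Each dimension in which two reliable codes differ therefore contributes a constant amount of evidence per sample, up to a ceiling set by their reliability.

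## 4 TIGHT LEARNABILITY LAWS

**Theorem 3 (Universal identification).** *Let $L_0\le L\le m$. There is a procedure that, for every $(A,q)\in\mathrm{Lat}(m,e^{-L})$, outputs the code $A\mathbb F_2^k$ with probability at least $0.99$ from*

$$K\,m^{3/2}/\sqrt L$$

*unlabeled samples. With $Km$ further labeled samples, it outputs a classifier of error at most $e^{-L}$, with overall probability at least $0.98$.*

The procedure keeps a list of candidate codes. Theorem 1 shrinks the list through a geometric sequence of scales, and Theorem 2 then singles out the true code.

**Theorem 4 (Learnability law under latent recovery).** *There is $c_0>0$ such that, for $L_0\le L\le c_0m$,*

$$c\,\frac{m^{3/2}}{\sqrt L}\ \le\ n\big(\mathrm{Lat}(m,e^{-L})\big)\ \le\ K\,\frac{m^{3/2}}{\sqrt L}.$$

Witness complexity does not enter this law. An encoder designed to suppress low-order readout can still be learned at this cost, provided its latent state remains decodable.

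## 5 RANDOM DENSE MIXING: THE HARDEST DECODABLE ENCODERS

The lower bound in Theorem 4 is attained by the random ensemble of Anonymous (2027), taken close to capacity.

**Theorem 5 (Gap-to-capacity law).** *Fix $R_0\in(0,\mathrm{Cap})$ and allow constants to depend on it. There is $K_0$ such that the following holds. Let $A$ be uniform on $\mathbb F_2^{m\times k}$ and let $T=(-1)^{Z_1}$, where $k\ge R_0m$ and $g:=\mathrm{Cap}\cdot m-k\ge K_0\sqrt m$. Then:*

*(i) the average block error is at most $2e^{-cg^2/m}$;*

*(ii) some learner has average accuracy at least $0.95$ with $Km^2/g$ samples;*

*(iii) the test accuracy $\mathrm{acc}$ of any learner with $n$ labeled samples satisfies*

$$\mathbb E\big(\mathrm{acc}-\tfrac12\big)_+\le K\left(\frac{ng}{m^2}+\frac1m\right).$$

At any fixed rate below capacity, the sample complexity is therefore $\Theta(m)$. This is the regime in which direct estimation of a first witness needs $e^{\Omega(m)}$ samples.

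## 6 TARGET RECOVERY ALONE: A QUADRATIC BARRIER

Can decodability of the whole latent state be replaced by decodability of the target? It cannot.

**Theorem 6 (Learnability law under target recovery).** *Fix $\delta\in(0,1/5]$ and allow constants to depend on it. As $m\to\infty$,*

$$n(\mathrm{Tar}(m,\delta))=\Theta(m^2).$$

*More precisely, there is a distribution on $\mathrm{Tar}(m,\delta)$ under which every learner with $n$ samples has average accuracy at most $\frac12+K\sqrt n/m+o(1)$.*

In the construction, half of the coordinates reliably encode a key. The other half carries $\Theta(m)$ votes for the target, each of bias $\Theta(m^{-1/2})$ and each masked by its own unknown parity of the key. A decoder who knows the masks takes a majority. A learner faces $\Theta(m^2)$ unknown bits and gains $O(1)$ bits per sample.

## 7 CONCLUSION

In noisy parity codes, recoverability fixes the worst-case statistical cost of learning. That cost is linear, of order $m^{3/2}$, or quadratic, according to what is recoverable and how reliably. In particular, the decodability of factors other than the target changes the cost of learning the target by a factor of order $\sqrt m$.

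**Limitations and scope.** The results concern the binary symmetric channel and the uniform prior. They are tight up to constants, which we have not optimized. Theorems 3 and 4 require the block error to be below a constant depending on $\rho$. We make no claim of computational efficiency.

## A PROOF OF REVERSE DATA PROCESSING

We use the following consequence of data processing for relative entropy. For probability measures $Q,Q_0$ and an event $\mathcal E$,

$$Q(\mathcal E)\log\frac1{Q_0(\mathcal E)}\le \mathrm{KL}(Q\|Q_0)+\log2. \tag{1}$$

*Proof of Theorem 1.* Put $a=\rho(1-\rho)/2$, $\gamma=a^2/64$ and $D=(\mathrm I(\Psi;Y)+1)/\gamma$. For $x$ in the support of $X$ and $\omega\in\mathbb F_2^m$, define

$$F(x,\omega)=-\log\mathbb P(X=x\mid Y=x+\omega),\qquad p_j(x,\omega)=\mathbb P(X_j\ne x_j\mid Y=x+\omega).$$

These posteriors do not condition on $\Psi$.

**Step 1: $F$ lies in a narrow window.** Let

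$$J=\log\frac{p(X\mid\Psi)}{p(X)},\qquad \Lambda=\log\frac{p(Y\mid\Psi)}{p(Y)}.$$

Bayes' rule gives

$$F(X,E)=J-\Lambda-\log p(X\mid\Psi,Y).$$

Since $\mathbb Ee^{-\Lambda}=1$, we have $\mathbb P(\Lambda<-u)\le e^{-u}$, and hence $\mathbb E\Lambda_+\le \mathrm I(\Psi;Y)+1$. Markov's inequality yields

$$\mathbb P\big(F(X,E)<J-D\big)\le\gamma. \tag{2}$$

In any distribution, the atoms of mass below $1/2$ have total mass at most twice one minus the largest mass. Decodability therefore gives $\mathbb P(p(X\mid\Psi,Y)<1/2)\le2e^{-L}$, and so

$$\mathbb P\big(F(X,E)>J+L+1\big)\le3e^{-L}. \tag{3}$$

**Step 2: extra errors increase $F$.** We have

$$F(x,\omega)=\log\sum_u\frac{p(x+u)}{p(x)}\exp\Big(\beta\sum_{j\in u}(2\omega_j-1)\Big).$$

The normalized summands are the posterior probabilities of the words $x+u$. Replacing $\omega$ by $\omega'\supseteq\omega$ multiplies summand $u$ by $\exp(2\beta|u\cap(\omega'\setminus\omega)|)$. By Jensen's inequality,

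$$F(x,\omega')\ge F(x,\omega)+2\beta\sum_{j\in\omega'\setminus\omega}p_j(x,\omega). \tag{4}$$

**Step 3: a sequential guesser.** For $b\in\mathbb F_2$, let $\psi_{j,b}(y)=\mathbb P(X_j\ne b\mid Y=y)$. With $\widetilde E$ an independent copy of $E$, set

$$a_j(b)=(1-\rho)\,\mathbb E_{\widetilde E}\,\psi_{j,b}\big(Y_{<j},\,b,\,X_{>j}+\widetilde E_{>j}\big).$$

This is a function of $(Y_{<j},X_{>j})$, and

$$a_j(X_j)=\mathbb E\big[(1-E_j)\,p_j(X,E)\mid\Psi,X,E_{<j}\big]. \tag{5}$$

Fix the outputs other than $Y_j$, and let $b$ be a value of $X_j$ with conditional probability at most $1/2$. After also observing $Y_j=b$, the other value still has probability at least $\rho$. Hence $a_j(0)+a_j(1)\ge2a$.

Guess $X_j$ by the value minimizing $a_j(b)$, with ties resolved to $0$. Let $\mathcal M$ be the set of wrong guesses. It has three properties:

- If $j\in\mathcal M$, then $a_j(X_j)\ge a$.
- Whether $j\in\mathcal M$ is determined by $(X,E_{<j})$.
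- The pair $(Y,\mathcal M)$ determines $X$, by reconstructing $X_m,X_{m-1},\dots,X_1$ in turn.

There are at most $e^{h(t)}$ subsets of $[m]$ of size below $t$. Conditioning on $Y$ and using the third property gives

$$\mathbb P\big(|\mathcal M|<t,\ F(X,E)>h(t)+3\big)\le e^{-3}. \tag{6}$$

**Step 4: the guesser often makes few mistakes.** Suppose, for a contradiction, that $\mathbb P(|\mathcal M|\ge t)>1/2$. Let $\mathcal M'$ consist of the $t$ smallest elements of $\mathcal M$, or all of them if there are fewer. Whether $j\in\mathcal M'$ is again determined by $(X,E_{<j})$.

Put $\eta=\sqrt{\gamma\rho L/(4t)}$. For large $K_1$ we have $\eta\le1\le\eta t$. Take independent Bernoulli$(\eta)$ variables $\xi_j$ and set

$$E'=E\cup\{j\in\mathcal M':\xi_j=1\},\qquad G=\sum_{j\in\mathcal M'}\xi_j(1-E_j)\,p_j(X,E).$$

By (5), $\mathbb EG\ge a\eta t/2$. Also $\mathbb EG^2\le\eta^2t^2+\eta t\le2\eta^2t^2$. The Paley–Zygmund inequality gives

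$$\mathbb P(G\ge a\eta t/4)\ge a^2/32=2\gamma.$$

By (2) and (4), with probability at least $\gamma$,

$$F(X,E')\ge J-D+\tfrac14\beta a\sqrt{\gamma\rho\,tL}>J+L+1. \tag{7}$$

The last inequality holds when $c_1$ is small and $K_1$ is large.

Given $(\Psi,X,E_{<j},\xi_{<j})$, the bit $E'_j$ is Bernoulli with parameter $\rho+\eta(1-\rho)\mathbf 1\{j\in\mathcal M'\}$. Its relative entropy from Bernoulli$(\rho)$ is at most $(\eta^2/\rho)\mathbf 1\{j\in\mathcal M'\}$. The chain rule and convexity now give

$$\mathrm{KL}\big(\mathrm{Law}(\Psi,X,E')\,\|\,\mathrm{Law}(\Psi,X,E)\big)\le t\eta^2/\rho=\gamma L/4.$$

Since $J$ is a function of $(\Psi,X)$, we may apply (1) to the event in (3). With (7), this gives

$$\gamma(L-\log3)\le\gamma L/4+\log2,$$

which is false when $L_0$ is large.

**Step 5: conclusion.** We have shown that $\mathbb P(|\mathcal M|<t)\ge1/2$. By (2) and (6), $J\le h(t)+3+D$ with probability at least $1/2-e^{-3}-\gamma\ge2/5$. For small $c_1$ and large $K_1$, we have $3+D\le t\le h(t)$. □

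## B SEPARATION OF RELIABLE CODES

Fix an $L$-reliable code $C$. Let $\ell(y)$ be the word of least weight in $y+C$, with ties broken by the value of $\sum_j2^j\omega_j$ over the tied words $\omega$. Let $\mathcal V$ be the set of these coset leaders. Maximum-likelihood decoding succeeds with probability $P(\mathcal V)$, so $P(\mathcal V)\ge1-e^{-L}$.

The set $\mathcal V$ is closed under taking subsets. Indeed, leaders minimize a cost that is a sum of positive coordinate costs. If $\omega'\subseteq\omega$ and adding a codeword lowers the cost of $\omega'$, it also lowers the cost of $\omega$.

No leader contains a nonzero codeword $u$. Hence $\rho^{|u|}\le e^{-L}$, and

$$C\text{ has minimum distance at least }L/\log(1/\rho). \tag{8}$$

**Lemma 1 (Shifted cosets).** *Let $B(v)=\sum_y\sqrt{P_C(y)P_C(y+v)}$ and $d_v=|\ell(v)|$. If $L\ge L_0$, then*

$$B(v)\le \exp(-c\min\{d_v,L\}).$$

*Proof.* Assume $v\notin C$, since otherwise the claim is trivial. Define

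$$\Delta(\omega)=|\omega|-|\ell(\omega+v)|,\qquad M_j=P(\Delta=j),\qquad N_j=P(\mathcal V\cap\{\Delta=j\}).$$

The map $\omega\mapsto\ell(\omega+v)$ is an involution of $\mathcal V$. It negates $\Delta$ and multiplies probability by $e^{\beta\Delta}$. Therefore

$$N_{-j}=e^{\beta j}N_j,\qquad N_j\le e^{-\beta j},\qquad M_j\le e^{-\beta j}+e^{-L}. \tag{9}$$

We have $B(v)=\sum_{\omega\in\mathcal V}\sqrt{P(\omega+C)P(\omega+v+C)}$. Replace each coset by its leader. By Cauchy–Schwarz,

$$B(v)\le B_0+2e^{-L/2},\qquad B_0:=\sum_jN_je^{\beta j/2}\le2\sum_{j\ge0}N_je^{\beta j/2}. \tag{10}$$

We next compare neighbouring values of $M_j$. Suppose $\Delta(\omega)=j$, and write $f=\ell(\omega+v)$ and $u=\omega+f$. Then $u\in v+C$ and $|f\setminus\omega|=(|u|-j)/2$. Add an element $i\in f\setminus\omega$ to $\omega$. By downward closure, $f$ is replaced by $f\setminus\{i\}$. So $u$ is unchanged, $\Delta$ rises by $2$, and the probability is multiplied by $e^{-\beta}$. Each resulting word arises in at most $(|u|+j+2)/2$ ways. Writing $M_j(u)$ for the part of $M_j$ with a given $u$, we obtain for $j\ge0$

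$$M_{j+2}(u)\ge e^{-\beta}\,\frac{|u|-j}{|u|+j+2}\,M_j(u). \tag{11}$$

Let $b=\lfloor\varepsilon\min\{d_v,L\}\rfloor$ for a small constant $\varepsilon$. Then $2\beta b\le L$. If $b\ge1$, the fraction in (11) is at least $e^{-\beta/4}$ for $0\le j\le3b$, because $|u|\ge d_v$. Applying (11) $b$ times and then (9) gives

$$M_j\le e^{5\beta b/4}M_{j+2b}\le2e^{-3\beta b/4}\qquad(0\le j\le b).$$

Use this bound in (10) for $j\le b$, and use $N_j\le e^{-\beta j}$ for $j>b$. The result is

$$B(v)\le K\exp(-c\min\{d_v,L\}). \tag{12}$$

It remains to remove the factor $K$. If $\Delta=0$, then $|u|$ is even and nonzero. So (11) gives $M_2\ge e^{-\beta}M_0/2$, and hence $1-M_0\ge e^{-\beta}/3$. By (9),

$$2P(\mathcal V)-2B_0=\sum_jN_j(1-e^{\beta j/2})^2\ge(1-e^{-\beta/2})^2\big(e^{-\beta}/3-e^{-L}\big).$$

Thus $B(v)\le1-c$ when $L_0$ is large. Together with (12), this proves the lemma with a smaller $c$. □

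*Proof of Theorem 2.* Assume $C\ne C'$. By symmetry, we may assume that $s:=\dim C'-\dim(C\cap C')\ge d(C,C')/2$. Choose a subspace $V\subseteq C'$ with $V\cap C=\{0\}$ and dimension

$$w=\min\{s,\lfloor L/\log(1/\rho)\rfloor\}\ge1.$$

The law $P_{C'}$ is invariant under shifts by $V$. Averaging over these shifts and applying Cauchy–Schwarz,

$$\mathrm{Aff}(C,C')^2\le\sum_y\Big(\mathbb E_{v\in V}\sqrt{P_C(y+v)}\Big)^2=\mathbb E_{v\in V}B(v). \tag{13}$$

We show that few $v\in V$ are close to $C$. Let $U=\{u\in C+V:|u|\le w/5\}$. Two elements of $U+U$ differ in at most $4w/5$ places. By (8), distinct elements lie in distinct cosets of $C$, so $|U+U|\le2^w$.

Bonami's lemma states that $\mathbb Ef^4\le9^r(\mathbb Ef^2)^2$ for every real polynomial $f$ of degree at most $r$ on the uniform cube (O'Donnell, 2014, Chapter 9). Take $f=\sum_{u\in U}\chi_u$. Then $\mathbb Ef^4$ counts the solutions of $u_1+u_2=u_3+u_4$ in $U$, so

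$$\frac{|U|^4}{|U+U|}\le\mathbb Ef^4\le9^{w/5}|U|^2.$$

It follows that $|U|/2^w\le(3^{1/5}/\sqrt2)^w\le0.9^w$. Hence $d_v>w/5$ for at least a fraction $1-0.9^w$ of $V$. By Lemma 1,

$$\mathbb E_{v\in V}B(v)\le1-(1-0.9^w)(1-e^{-cw})\le e^{-c'w}$$

for some constant $c'>0$ and all $w\ge1$. Substituting into (13) finishes the proof. □

## C UNIVERSAL IDENTIFICATION

A subspace of $\mathbb F_2^m$ has fewer than $2^m$ neighbours at distance $1$, and $d$ is the associated path metric. So a ball of integer radius $r$ contains at most $2^{rm}$ codes.

**Lemma 2 (List reduction).** *Let $\mathcal L$ be a set of at most $e^B$ codes, where $B\ge1$, each $L$-reliable and of dimension $k$. Let $L\ge L_0$, and let $t$ be an integer with $K_1L\le t\le m$. There is a randomized procedure using $n=\lceil2B/(c_1\sqrt{tL})\rceil$ unlabeled samples that always outputs a list $\mathcal L'\subseteq\mathcal L$ with*

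$$\log|\mathcal L'|\le Km\,h(t).$$

*For every true code $C\in\mathcal L$, the list contains $C$ with probability at least $1/10$.*

*Proof.* There are finitely many codes and finitely many maps from samples to lists of the permitted size. By the minimax theorem, it suffices to achieve average success $1/10$ under each prior on $\mathcal L$.

Fix a prior. The chain rule gives

$$\sum_{i=0}^{n-1}\mathrm I\big(C;Y^{(i+1)}\mid Y^{(1)},\dots,Y^{(i)}\big)\le B.$$

Choose $i$ whose term is at most $c_1\sqrt{tL}/2$, and let $\lambda$ be the posterior after $i$ samples. With probability at least $1/2$, the information between $C\sim\lambda$ and a fresh sample is at most $c_1\sqrt{tL}$. Call such a posterior *quiet*.

Let $p_\lambda$ be the law of a uniform codeword of a code drawn from $\lambda$. Put $\varepsilon=e^{-2h(t)}/5$ and output

$$\mathcal L'=\Big\{C\in\mathcal L:\sum_{x\in C}p_\lambda(x)\ge\varepsilon\Big\}.$$

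If $\lambda$ is quiet, Theorem 1 with $\Psi=C$ shows that $2^kp_\lambda(X)\ge e^{-2h(t)}$ with probability at least $2/5$. For each $C\notin\mathcal L'$, Markov's inequality bounds the conditional probability of this event by $1/5$. Hence $\lambda(\mathcal L')\ge1/5$, and the average success is at least $1/10$.

To bound the size for every $\lambda$, note that

$$\sum_{x\in C}p_\lambda(x)=\sum_{C'}\lambda(C')\,2^{-d(C,C')/2}.$$

So the ball of radius $r=2\lceil\log_2(2/\varepsilon)\rceil$ around any $C\in\mathcal L'$ has $\lambda$-mass at least $\varepsilon/2$. A maximal disjoint family of these balls has at most $2/\varepsilon$ members, and doubling their radii covers $\mathcal L'$. Thus $|\mathcal L'|\le(2/\varepsilon)2^{2rm}\le e^{Kmh(t)}$. □

*Proof of Theorem 3.* **Shrinking the list.** First suppose $k$ is known. Let $t_j=\lceil2^{-j}m\rceil$, and let $\mathcal L_0$ contain all $L$-reliable codes of dimension $k$. Then $\log|\mathcal L_0|\le m^2=mh(t_0)$.

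For $j=1,2,\dots$, as long as $t_j\ge K_1L$, apply Lemma 2 to $\mathcal L_{j-1}$ with $t=t_j$. Do this $10(j+6)$ times with fresh samples, and let $\mathcal L_j$ be the union of the outputs. Then $\log|\mathcal L_j|\le Kmh(t_j)$. The true code is lost with probability at most $\sum_{j\ge1}e^{-j-6}<0.005$.

Since $h(t_{j-1})\le2jt_j$, the number of samples used is at most

$$K\sum_jj^2\,m\sqrt{t_j/L}\ \le\ K\frac{m^{3/2}}{\sqrt L}\sum_{j\ge1}j^22^{-j/2}\ \le\ K\frac{m^{3/2}}{\sqrt L}.$$

The last index $j$, possibly $0$, satisfies $t_j\le2K_1L$. Because $h(t)\le2\sqrt{mt}$, the final list has at most $\exp(Km\sqrt{mL})$ members. When $k$ is unknown, run the procedure for every dimension on the same samples and take the union. The same size bound holds with a larger $K$.

**Selecting the code.** Draw $n$ fresh samples and choose a listed code of maximum likelihood. A wrong code $C'$ has likelihood at least that of $C$ with probability at most $\mathrm{Aff}(C,C')^n$. If $C$ is in the list, Theorem 2 bounds the failure probability by

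$$\sum_{d\ge1}2^{dm}e^{-cnd}+\exp\big(Km\sqrt{mL}-cnL\big).$$

Since $L\le m$, this is below $0.005$ when $n$ is a large constant times $m^{3/2}/\sqrt L$.

**Learning the label.** Block error below $1/2$ forces $A$ to be injective, so $T=\chi_v(X)$ for some $v\in\mathbb F_2^m$. Let $\widehat X$ be the maximum-likelihood decoder of $C$, and consider the $2^m$ classifiers $\chi_{v'}(\widehat X(Y))$. Those with $\chi_{v'}=\chi_v$ on $C$ have error at most $e^{-L}$. All others have error at least $1/2-e^{-L}$. By Hoeffding's inequality, minimizing empirical error on $Km$ labeled samples selects one of the former with probability at least $0.99$. □

## D RANDOM DENSE MIXING AND THE MATCHING LOWER BOUND

*Proof of Theorem 5.* Let $\imath(\omega)=\log_2(2^mP(\omega))$. Then $\imath(E)$ is a sum of $m$ independent bounded variables, each of mean $\mathrm{Cap}$.

For (i), decode to the unique $z$ with $\imath(Y+Az)>k+g/2$. By Hoeffding's inequality, the true message fails this test with probability at most $e^{-cg^2/m}$. For any other $z$, the word $Y+Az$ is uniform, so it passes with probability at most $2^{-k-g/2}$. A union bound and $g\le m$ give (i).

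For (ii), take $K_0$ large. By (i) and Markov's inequality, with probability at least $0.99$ the block error is at most $e^{-L}$, where $L=c'g^2/m\in[L_0,m]$. Apply Theorem 3.

For (iii), we may assume $m$ is large. We first bound the information in the data $\mathcal D$. Given $A$, the probability of the observed word is $2^{-k}\sum_zP(E+Az)$. Its average over $A$, for fixed $E$, is at most $2^{-k}P(E)+2^{-m}$. Comparing with the uniform law and using Jensen's inequality,

$$\mathrm I(A;Y)\le\mathbb E\log\big(1+2^{\imath(E)-k}\big)\le1+\mathbb E|\imath(E)-k|\le Kg.$$

A label adds at most $\log2$, and the samples are independent given $A$. Therefore

$$\mathrm I(A;\mathcal D)\le Kng. \tag{14}$$

Next we show that a fixed classifier works for very few typical encoders. Choose $\alpha<1/4$ with $H_2(2\alpha)=R_0/2$, and put $r=\lfloor\alpha m\rfloor$. Call $A$ *typical* if $A^\top v\notin\{0,e_1\}$ whenever $0<|v|\le2r$. This is the witness bound of Anonymous (2027) together with a bound on dual distance. By a union bound, it fails with probability at most $e^{-cm}$.

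Fix a classifier $f$ and let $\phi(x)=\mathbb Ef(x+E)$. Write $\phi=\phi_{\rm lo}+\phi_{\rm hi}$, where $\phi_{\rm lo}$ contains the Fourier terms of degree at most $r$. Under the uniform measure, $\|\phi_{\rm lo}\|_2\le1$ and $\|\phi_{\rm hi}\|_2\le\mu^r$. So the set

$$S=\{x:|\phi_{\rm hi}(x)|\ge1/(2m)\}$$

has density $\sigma\le4m^2\mu^{2r}$.

For typical $A$, the functions $\chi_v(AZ)$ with $|v|\le r$ are orthonormal and orthogonal to $T$. Hence $\mathbb E_Z\phi_{\rm lo}(AZ)^2\le1$. Since $|\phi|\le1$, it follows that $\mathbb E_Z\phi_{\rm hi}(AZ)^2\le4$. The correlation of $f$ with the target therefore satisfies

$$\mathrm{corr}(f,A)=\mathbb E_Z[T\phi_{\rm hi}(AZ)]\le\frac1{2m}+2\sqrt{\mathbb P_Z(AZ\in S)}.$$

Let $\mathcal E$ be the set of pairs $(A,f)$ with $A$ typical and $\mathrm{corr}(f,A)\ge1/m$. For these pairs, $\mathbb P_Z(AZ\in S)\ge1/(16m^2)$.

Draw $l=\lfloor k/2\rfloor$ independent uniform messages. Consider the event that they are linearly independent and all map into $S$. If $(A,f)\in\mathcal E$, it has probability at least

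$$\big(1/(16m^2)-2^{-k/2}\big)^l\ge(32m^2)^{-l}.$$

Averaged over uniform $A$, it has probability at most $\sigma^l$. So for every fixed $f$,

$$\mathbb P_A\big((A,f)\in\mathcal E\big)\le(32m^2\sigma)^l\le e^{-cm^2}.$$

Apply (1) to the joint law of $A$ and the learned classifier, against the product of their marginals. By (14), $\mathcal E$ has probability at most $K(ng+1)/m^2$. Outside $\mathcal E$, either $A$ is atypical or the correlation is below $1/m$. Since $\mathrm{acc}=(1+\mathrm{corr})/2$, this proves (iii). □

*Proof of Theorem 4.* The upper bound follows from Theorem 3. For the lower bound, choose $k$ so that

$$K_2\sqrt{mL}\le g\le K_2\sqrt{mL}+1$$

for a large constant $K_2$. If $c_0$ is small, then $k\ge\mathrm{Cap}\cdot m/2$ and $m\ge L_0/c_0$ is large. By Theorem 5(i), the average block error is at most $e^{-L}/2$. So at least half of the pairs $(A,e_1)$ lie in $\mathrm{Lat}(m,e^{-L})$. A successful learner for this family thus has $\mathbb E(\mathrm{acc}-1/2)_+\ge1/8$. Theorem 5(iii) gives $n\ge cm^2/g\ge c'm^{3/2}/\sqrt L$. □

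## E THE QUADRATIC BARRIER

We first construct linearly many parities of the noise that behave like independent weak votes. Let $\mathsf U$ be the uniform law on $\mathbb F_2^N$. For a law $\nu$ on this space, write $\widehat\nu(s)=\mathbb E_\nu\chi_s$.

**Lemma 3 (Nearly independent weak votes).** *Fix $\Gamma\ge1$ and allow constants to depend on it. Put $\kappa=\mu^2$ and $N=\lfloor(1-\kappa)^2m/16\rfloor$. Let $w$ be the largest integer with $N\kappa^w\ge\Gamma$, and set $\theta=\mu^w$. Let $\nu_0$ be the law of $N$ independent Bernoulli$((1-\theta)/2)$ bits. For large $m$, there is $H\in\mathbb F_2^{N\times m}$ of rank $N$ such that the law $\nu$ of $HE$ satisfies*

$$\mathrm{TV}(\nu,\nu_0)=o(1),\qquad \mathrm{KL}(\nu\|\mathsf U)\le K.$$

*Proof.* Note that $w=\Theta(\log m)$ and $\Gamma\le N\kappa^w<\Gamma/\kappa$. Let each row of $H$ be, independently, the sum of $w$ independent uniformly chosen standard basis vectors. Then

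$$\widehat\nu(s)=\mu^{|H^\top s|}\ge\theta^{|s|}=\widehat\nu_0(s).$$

Consequently,

$$\sum_s\big(\widehat\nu(s)-\widehat\nu_0(s)\big)^2\le\sum_s\kappa^{|H^\top s|}-(1+\kappa^w)^N. \tag{15}$$

Let $\xi_1,\dots,\xi_m$ be independent signs of mean $\kappa$, with average $\bar\xi$. Since $\kappa^{|v|}=\mathbb E\prod_{j\in v}\xi_j$,

$$\mathbb E_H\sum_s\kappa^{|H^\top s|}=\mathbb E_\xi(1+\bar\xi^{\,w})^N.$$

Put $x=\bar\xi-\kappa$. Hoeffding's inequality gives $\mathbb P(|x|\ge u)\le2e^{-mu^2/2}$. In particular $wx\to0$ in probability, and so $(1+\bar\xi^{\,w})^N-(1+\kappa^w)^N\to0$ in probability.

To pass to expectations, we check that $N|\bar\xi|^w\le K+mx^2/4$ for large $m$:

- If $|x|\le1/w$, then $N|\bar\xi|^w\le N\kappa^we^{1/\kappa}\le K$.
- If $1/w<|x|\le(1-\kappa)/2$, then $N|\bar\xi|^w\le N((1+\kappa)/2)^w\le m^{1-c}\le m/(4w^2)$.
- If $|x|>(1-\kappa)/2$, then $N|\bar\xi|^w\le N\le mx^2/4$.

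Thus $0\le(1+\bar\xi^{\,w})^N\le Ke^{mx^2/4}$, and the right side is bounded in $L^{3/2}$ uniformly in $m$. By uniform integrability, the right side of (15) has expectation $o(1)$. Fix $H$ for which it is $o(1)$.

Parseval and Cauchy–Schwarz give the total variation bound. Jensen's inequality gives

$$\mathrm{KL}(\nu\|\mathsf U)\le\log\sum_s\widehat\nu(s)^2\le K.$$

Finally, a nonzero $s$ with $H^\top s=0$ would contribute at least $(1-\theta)^2$ to the left side of (15). So $H$ has rank $N$. □

*Proof of Theorem 6.* The upper bound is Proposition 1.

**Construction.** Split the coordinates into two blocks of lengths $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$. On the first, encode a key $W\in\mathbb F_2^b$ by a fixed linear code with $b=\Theta(m)$ and block error $o(1)$. Such a code exists by Theorem 5(i).

For the second block, take $H$ from Lemma 3 with $\Gamma=2\log(2/\delta)$. Let $H^+$ be a right inverse of $H$, and let the columns of $G$ be a basis of $\ker H$. Draw a mask matrix $M\in\mathbb F_2^{N\times b}$ uniformly. The latent state is $(\tau,W,Z')$, the target is $(-1)^\tau$, and the second block of the codeword is

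$$H^+(\tau\mathbf 1+MW)+GZ'.$$

This is a linear encoder for each $M$. Applying $H$ to the second block of $Y$ gives the syndrome

$$S=\tau\mathbf 1+MW+HE^{(2)},$$

where $E^{(2)}$ is the noise on that block.

**Recoverability.** Knowing $M$, decode $W$ and take the majority of the bits of $S+MW$. By Lemma 3 and Hoeffding's inequality, the error is at most $e^{-N\theta^2/2}+o(1)\le\delta/2+o(1)$. So for large $m$, every $M$ gives a pair in $\mathrm{Tar}(m,\delta)$.

**Information in the data.** Given $(M,\tau,W,S)$, the second block of $Y$ is uniform on $H^{-1}(S)$, and the first is an independent noisy encoding of $W$. Thus $Y$ can be simulated from $(W,S)$ alone. We may therefore give the learner $(\tau,W,S)$ for each training sample, and $(W,S)$ at test time. By Lemma 3, the training data $\mathcal D$ satisfy

$$\mathrm I(M;\mathcal D)\le n\,\mathrm{KL}(\nu\|\mathsf U)\le Kn.$$

For any basis $v_1,\dots,v_b$ of $\mathbb F_2^b$, the vectors $Mv_i$ are independent and uniform. Hence $\sum_i\mathrm I(Mv_i;\mathcal D)\le\mathrm I(M;\mathcal D)$. Let $\pi$ be the conditional law of $MW$ given $\mathcal D$ and the test key $W$. Averaging over bases gives

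$$\mathbb E\big[\mathrm{KL}(\pi\|\mathsf U)\mid W\ne0\big]\le Kn/b. \tag{16}$$

**Prediction.** Given $(\mathcal D,W,\tau)$, the test syndrome has law $\pi*\nu$ shifted by $\tau\mathbf 1$. Given $(\mathcal D,W)$, the accuracy is therefore at most

$$\tfrac12+\mathrm{TV}(\pi*\nu,\mathsf U)\le\tfrac12+\mathrm{TV}(\pi*\nu_0,\mathsf U)+o(1).$$

The strong data-processing inequality for a product of binary symmetric channels (Ahlswede & Gács, 1976) states that

$$\mathrm{KL}(\pi*\nu_0\|\mathsf U)\le\theta^2\,\mathrm{KL}(\pi\|\mathsf U)$$

for every law $\pi$ on $\mathbb F_2^N$. Combine this with Pinsker's inequality, Jensen's inequality, (16) and $\mathbb P(W=0)=2^{-b}$. Since $\theta^2\le K/N$, the average accuracy is at most

$$\frac12+K\sqrt{\frac{n}{Nb}}+o(1)\le\frac12+K\frac{\sqrt n}{m}+o(1).$$

Accuracy $3/4$ thus requires $n=\Omega(m^2)$. □
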